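# Tight Mistake Bounds for Rocchio's Relevance Feedback Algorithm with the Cosine Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhu showed that Rocchio's relevance feedback algorithm needs $n$ mistakes to learn a monotone disjunction of at most $k$ features over $\{0,1\}^n$ from the zero initial query, and $(n+k-3)/2$ mistakes from a binary one. Their bounds are the same for the inner product and for the Dice, cosine and Jaccard coefficients. We prove that the cosine coefficient requires more. From the zero initial query, its optimal mistake bound is $n+\Theta(\min\{n,k\sqrt n\})$ for every $k\ge7$ and all large $n$. If $k/n^{2/3}\to\infty$, its optimal bound is $(2-o(1))n$ for every real initial query. For the other three similarities, $n+O(k\log n)$ mistakes suffice. When documents carry integer term weights up to $4n^2$, all four similarities have optimal bound $(2-o(1))n$ as soon as $k\to\infty$. The lower bounds allow arbitrary thresholds and updating factors at every step.

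**Keywords:** relevance feedback, cosine similarity, mistake bound, monotone disjunction, lower bound.

## 1. Introduction

In relevance feedback, a retrieval system revises its query after the user has judged some documents. Rocchio's method (Rocchio, 1971) takes as the new query a linear combination of the initial query and the judged documents. A document is retrieved when its similarity to the query reaches a threshold. The number of misclassified documents that the user may have to point out measures the complexity of the method.

Kivinen, Warmuth and Auer (1997) used Hadamard matrices to force $(n+k-1)/2$ mistakes from any additive algorithm that learns monotone disjunctions of at most $k$ out of $n$ variables with the inner product. Chen and Zhu (2002) carried this method over to Rocchio's algorithm with each of the four usual similarities. For $n=2^d+k-1$, they obtained $n$ mistakes from the zero initial query and $(n+k-3)/2$ mistakes from any initial query in $\{0,1\}^n$. They took this to indicate that the four similarities behave alike in the worst case. Their open problems concern, among other things, real initial queries and discretized vector spaces.

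Larger lower bounds are known when the algorithm is restricted or the target class is enlarged. Kivinen et al. (1997) proved one for the classical Perceptron algorithm. Chen, Fu and Abraham (2010) proved $\Omega(k(n-k))$ for the inner product with a fixed updating factor. Chen and Fu (2007) studied general linear classifiers over discretized spaces. In another direction, linear lower bounds for algorithms that stay in the span of their examples survive arbitrary feature maps (Warmuth and Vishwanathan, 2005; Dereziński and Warmuth, 2014). None of these results gives more than $n$ mistakes for disjunctions when the updating factors are unrestricted.

The main contribution of this paper consists of three lower bounds for unrestricted updating factors and thresholds.

1. With the cosine coefficient and the zero initial query, $n+\Omega(\min\{n,k\sqrt n\})$ mistakes are necessary for every $k\ge7$ (Theorem 11). The excess over $n$ has the optimal order.
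2. With the cosine coefficient and any real initial query, $2n-O(n^2/k^{3/2}+n^{4/5})$ mistakes are necessary (Theorem 12). The constant $2$ is optimal. For $n^{2/3}\ll k\ll n$, this is asymptotically twice the first bound of Chen and Zhu and four times the second.
3. Over $\{0,\dots,F\}^n$ with $F\ge4n^2$, each of the four similarities needs $2n-O(n/k+\sqrt n)$ mistakes from any real initial query (Theorem 13). The constant $2$ is again optimal.

In the binary space the other three similarities need at most $n+O(k\log n)$ mistakes. The choice of similarity can therefore change the optimal mistake bound by a factor of two.

Our adversary charges a feature twice. It first brings the feature into the span through relevant documents, which say nothing about whether that feature is relevant. It then forces a second mistake when the status of the feature is revealed. From Kivinen et al. (1997) and Chen and Zhu (2002) we take the use of complementary Hadamard documents (Lemma 6). We also use a classical embedding of $\ell_2$ into $\ell_1$ (Proposition 7). The new constructions are Lemmas 5, 8 and 10. As in the earlier work, the user is an adversary and the target must be learned exactly, so the results concern the worst case only.

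Section 2 defines the model and section 3 contains the technical lemmas. Section 4 proves the lower bounds. Section 5 shows that they are tight and compares the similarities. Section 6 lists open problems.

## 2. Rocchio's Similarity-Based Relevance Feedback Algorithm

Documents are vectors in $\{0,1\}^n$ or, where stated, in $\{0,\dots,F\}^n$. The coordinates are called features. We write $q(f)$ for the component of $q$ at feature $f$, $e_f$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $|x|$ for the sum of the components of a nonnegative vector $x$. A binary vector is identified with its support, and $\mathbf 1_I$ is the indicator of $I$. The inner product and the Dice, cosine and Jaccard coefficients are, respectively,

$$
m_1(q,x)=q\cdot x,\qquad m_2(q,x)=\frac{2\,q\cdot x}{\|q\|^2+\|x\|^2},
$$

$$
m_3(q,x)=\frac{q\cdot x}{\|q\|\,\|x\|},\qquad m_4(q,x)=\frac{q\cdot x}{\|q\|^2+\|x\|^2-q\cdot x}.
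$$

Each is taken to be $0$ when $q$ or $x$ is zero.

**DEFINITION 1.** *A classifier $(q,\psi,m)$, with $q\in\mathbb R^n$ and $\psi\in\mathbb R$, accepts $x$ if $m(q,x)\ge\psi$ and rejects it otherwise. A target is a nonempty set of at most $k$ features, called relevant. A document is relevant if it is nonzero on some relevant feature.*

**DEFINITION 2.** *A Rocchio algorithm with similarity $m$ and initial query $q_1$ is any deterministic rule that proposes, at step $t$, a classifier $(q_t,\psi_t,m)$ with*

$$q_t\in\operatorname{span}\{q_1,x_1,\dots,x_{t-1}\}.$$

*Unless this classifier accepts exactly the relevant documents, the user returns a misclassified document $x_t$, which counts as a mistake. Let $L_i(n,k,q_1)$ be the least worst-case number of mistakes of such an algorithm with similarity $m_i$ over $\{0,1\}^n$. Let $L_i^F(n,k,q_1)$ be the same quantity over $\{0,\dots,F\}^n$.*

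In the binary space this is the model of Chen and Zhu (2002).

**REMARK 3.** A classifier with $\psi\le0$ accepts the irrelevant document $0$. Suppose that $\psi>0$. After clearing denominators and multiplying $q$ by a positive number, the acceptance condition becomes

$$q\cdot x\ge1+\lambda\|x\|^2\quad\text{with some }\lambda\ge0\qquad(\text{for }m_1,m_2,m_4),\tag{1}$$

$$x\ne0\ \text{ and }\ q\cdot x\ge\|x\|\qquad(\text{for }m_3).\tag{2}$$

This includes the case $q=0$, in which every document is rejected. Scaling keeps $q$ in the span, so the lower bound proofs will use (1) and (2).

## 3. Technical Lemmas

The adversary fixes the target gradually. It may declare a feature relevant or irrelevant, or declare that a given set contains a relevant feature. Features that are undeclared at the end are irrelevant. Since the algorithm is deterministic, the whole exchange is then a legitimate run on the final target.

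**DEFINITION 4.** *The adversary keeps a list of vectors, called the record, whose span $U$ contains every document returned so far. A feature is fresh if it is undeclared and every vector of the record vanishes on it. A document is settled if it lies in $U$ and its label follows from the declarations.*

The query always lies in $U+\mathbb Rq_1$, and the adversary may enlarge $U$ at any time. Whenever a settled document is misclassified, the adversary returns it and changes neither the record nor the declarations. If this continues forever, the algorithm makes infinitely many mistakes. We therefore ignore these steps and **assume that every proposed classifier is correct on all settled documents**. In particular it rejects $0$, so it has the form (1) or (2).

The first lemma forces mistakes without enlarging $U$.

**LEMMA 5.** *Let $d_j=e_{s_j}+B_j$, $1\le j\le a$, be binary documents in $U$ with $|d_j|\le\ell$. Here the $s_j$ are distinct undeclared features and each $B_j$ consists of irrelevant features. Assume one of the following.*

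*(a) The similarity is $m_3$. The space $U$ contains two binary documents $P_1,P_2$, each consisting of $p\ge12a^2\ell$ irrelevant features, and $d_1,\dots,d_a,P_1,P_2$ are pairwise disjoint.*

*(b) The document space is $\{0,\dots,F\}^n$ with $F\ge4n^2$, and the similarity is any of the four. The space $U$ contains $e_f,e_g$ for two irrelevant features $f,g$ that occur in no $d_j$.*

*Then the adversary can force $a-1$ mistakes with documents in $U$, declaring one of the $s_j$ relevant and the others irrelevant.*

*Proof.* The adversary declares that some $s_j$ is relevant. Put $D=\sum_jd_j$. We claim that every proposed classifier accepts a document that is a positive multiple of some $d_j$.

Consider first the form (2). In case (b), put $P_1=Fe_f$ and $P_2=Fe_g$, and take $\ell\le n$. In both cases $P_1$ and $P_2$ have a common norm $\pi\ge a\sqrt{12\ell}$. The document $P_1+P_2$ is settled and irrelevant, so $q\cdot(P_1+P_2)<\sqrt2\,\pi$. We may thus assume $q\cdot P_1<\pi/\sqrt2$. The document $D+P_1$ is settled and relevant, so $q\cdot(D+P_1)\ge\pi$. Hence

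$$q\cdot D>(1-1/\sqrt2)\,\pi\ge a\sqrt\ell .$$

Some $j$ therefore has $q\cdot d_j\ge\sqrt\ell\ge\|d_j\|$, and $d_j$ is accepted.

The form (1) occurs only in case (b). Both $D$ and $4aD$ are settled relevant documents, since their components are at most $4a^2\le F$. Thus $q\cdot D\ge1$ and $q\cdot D\ge4a\lambda\|D\|^2$. As $\|D\|^2\ge\sum_j\|d_j\|^2$,

$$\sum_jq\cdot(2ad_j)=2a\,q\cdot D\ge a+4a^2\lambda\|D\|^2\ge\sum_j\bigl(1+\lambda\|2ad_j\|^2\bigr).$$

So some $2ad_j$ is accepted, which proves the claim.

The corresponding $s_j$ has not yet been declared irrelevant, for otherwise the accepted document would be settled and irrelevant. While at least two of the features remain undeclared, the adversary declares $s_j$ irrelevant and returns that document. It declares the last remaining feature relevant. □

The next lemma is the argument of Kivinen et al. (1997), as used by Chen and Zhu (2002).

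**LEMMA 6.** *Let $q_1=0$, let $I$ be a set of fresh features, and let $f\in I$. Let $v_1,\dots,v_N\in\{-1,1\}^I$ be orthogonal to one another and to $\mathbf 1_I$, with $v_t(f)=1$ for all $t$. Declaring $f$ relevant and the rest of $I$ irrelevant, the adversary can force $N$ mistakes with documents of the form $(\mathbf 1_I\pm v_t)/2$.*

*Proof.* At the $t$-th step, $v_t$ is orthogonal to $U$. The two documents $(\mathbf 1_I\pm v_t)/2$ have the same norm and the same inner product with the query. Their labels differ, so one of them is misclassified. □

We need two standard facts. The second is a form of the Euclidean embedding theorems for $\ell_1$ (Kashin, 1977; Schechtman, 1981).

**PROPOSITION 7.** *(a) Let $X$ have variance $1$ and be a linear combination of independent centered variables $\xi_l$ with $\mathbb E\xi_l^4\le3(\mathbb E\xi_l^2)^2$. Then $\mathbb E|X|\ge1/\sqrt3$ and $\Pr[X\le-1/8]>1/40$.*

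*(b) If $T\le M/100$, there are $\kappa_1,\dots,\kappa_T\in\{-1,1\}^M$ such that $\|\sum_j\beta_j\kappa_j\|_1\ge(M/3)\|\beta\|$ for all $\beta\in\mathbb R^T$.*

*Proof.* (a) We have $\mathbb EX^4\le3$, and Hölder's inequality gives $1\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. This proves the first bound. The second follows from

$$\frac1{2\sqrt3}\le\mathbb E\max(-X,0)\le\frac18+\sqrt{\Pr[X\le-1/8]}.$$

(b) Let $X_1,\dots,X_M$ be independent and uniform in $\{-1,1\}^T$, and let the $\varepsilon_l$ be independent random signs. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give the first two inequalities in

$$
\mathbb E\sup_{\|\beta\|=1}\sum_l\bigl(\mathbb E|\beta\cdot X_l|-|\beta\cdot X_l|\bigr)
\le2\,\mathbb E\sup_{\|\beta\|=1}\sum_l\varepsilon_l|\beta\cdot X_l|
\le2\,\mathbb E\Bigl\|\sum_l\varepsilon_lX_l\Bigr\|\le2\sqrt{MT}\le\frac M5 .
$$

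By (a), some outcome has $\sum_l|\beta\cdot X_l|\ge M/\sqrt3-M/5\ge M/3$ for all unit vectors $\beta$. Put $\kappa_j(l)=X_l(j)$. □

In the following lemma, $w$ unused directions on irrelevant features yield about $(1+1/1024)w$ mistakes. The surplus comes from $w-1$ further features, which remain undeclared and so are still available to Lemma 5.

**LEMMA 8.** *Let $q_1=0$, let the similarity be $m_3$, and let $w=r^2\ge1024$ be a power of $4$. Let $I$ be a set of irrelevant features, partitioned into columns $Y_2,\dots,Y_w$ of size $2w$ and two cells $J^+,J^-$ of size $w/2$. Let each $E_l\in\{-1,1\}^{Y_l}$ have sum zero, and put $E_J=\mathbf 1_{J^+}-\mathbf 1_{J^-}$. Assume that $U$ is orthogonal to $E_J$ and to all $E_l$, and that it contains two binary documents that split $I$ into equal halves. Let $s_0,\dots,s_w$ be fresh.*

*Then the adversary can force $w-1+w/1024$ mistakes, declaring $s_0,s_1$ relevant and leaving $s_2,\dots,s_w$ undeclared. The documents added to the record are supported in $I\cup\{s_0,\dots,s_w\}$ and equal $(\mathbf 1_{Y_l}\pm E_l)/2$ on each column.*

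*Proof.* Let $U_0$ be the initial span. The two halves of $I$ are rejected, so $q\cdot\mathbf 1_I/2<\sqrt{|I|/2}$. Consequently,

$$\text{a binary }x\text{ with }|x|\ge|I|/2\text{ and }q\cdot(x-\mathbf 1_I/2)\le0\text{ is rejected.}\tag{3}$$

*First phase.* Let $h_1,\dots,h_w$ be the rows of a Hadamard matrix whose first row and first column consist of ones. For $t=2,\dots,w$, put

$$x_t=\frac12\Bigl(\mathbf 1_I+E_J+\sum_{l=2}^wh_t(l)E_l\Bigr)+\sum_{l=1}^w\frac{1+h_t(l)}2\,e_{s_l}.$$

This binary document contains $s_1$ and half of $I$. The vector $x_t-\mathbf 1_I/2$ is orthogonal to $U_0$. For distinct $t,t'\ge2$ we have $\sum_{l\ge2}h_t(l)h_{t'}(l)=-1$, and hence

$$(x_t-\mathbf 1_I/2)\cdot x_{t'}=\frac{w-2w}4+\frac w4=0 .$$

By (3), the documents $x_2,\dots,x_w$, returned in this order, are all mistakes.

*Second phase.* Put $T=w/1024$ and $M=(w-2)/2$. Take $\kappa_1,\dots,\kappa_T$ from Proposition 7(b), and let $\hat\kappa_j=(\kappa_j,-\kappa_j,1)$, indexed by $l=2,\dots,w$. The $j$-th document of this phase will be

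$$x'_j=e_{s_0}+\frac12\sum_{l=2}^w\bigl(\mathbf 1_{Y_l}+y_j(l)E_l\bigr)+f_j+\sum_{l=2}^wp_j(l)\,e_{s_l},$$

where

- $y_j$ is a sign vector that differs from $\varepsilon_j\hat\kappa_j$ in at most one place, for some sign $\varepsilon_j$;
- $f_j$ consists of $w/4-r/2$ features of $J^+$ and $w/4+r/2$ features of $J^-$;
- $p_j$ is a binary vector with exactly $r$ ones.

Such a document is relevant and contains half of $I$. Suppose that $x'_1,\dots,x'_{\tau-1}$ have been returned, where $\tau\le T$. Write

$$q=u+\sum_t\alpha_tx_t+\sum_{j<\tau}\beta_jx'_j,\qquad u\in U_0 .$$

Put $\bar\alpha=\sum_t\alpha_t$, $\bar\beta=\sum_j\beta_j$ and $\varphi=\sum_j\beta_j(y_j/2-p_j)$. For $l\ge2$, let

$$\rho_l=q\cdot E_l=w\Bigl(\sum_t\alpha_th_t(l)+\sum_j\beta_jy_j(l)\Bigr).$$

The definitions of the documents give

$$q(s_0)=\bar\beta,\qquad q\cdot E_J=\frac w2\bar\alpha-r\bar\beta,\qquad q(s_l)=\frac{\bar\alpha}2+\frac{\rho_l}{2w}-\varphi(l)\quad(l\ge2).\tag{4}$$

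We now choose the three parts of $x'_\tau$.

Let $l^*$ maximize $|\rho_l|$. Outside $l^*$, let $y_\tau=\varepsilon_\tau\hat\kappa_\tau$, with the sign chosen so that $\sum_{l\ne l^*}\rho_ly_\tau(l)\le0$. Give $y_\tau(l^*)$ the sign opposite to $\rho_{l^*}$. Then

$$\rho\cdot y_\tau\le-\|\rho\|_\infty.\tag{5}$$

Let $f_\tau$ take from each cell the required number of features with the smallest components of $q$. By averaging and (4),

$$q\cdot\Bigl(f_\tau-\frac12\mathbf 1_{J^+\cup J^-}\Bigr)\le-\frac rw\,q\cdot E_J=-\frac r2\bar\alpha+\bar\beta.\tag{6}$$

To choose $p_\tau$, note that $\varphi$ is within $\ell_1$-distance $(r+1)\|\beta\|_1$ of $\frac12\sum_j\beta_j\varepsilon_j\hat\kappa_j$. The first $2M$ components of the latter vector form $M$ pairs of opposite numbers. Let $\Gamma$ contain one index from each pair at which the component is nonnegative. Proposition 7(b) and $\|\beta\|\ge\|\beta\|_1/\sqrt T$ give

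$$\sum_{l\in\Gamma}\varphi(l)\ge\Bigl(\frac M{6\sqrt T}-r-1\Bigr)\|\beta\|_1=\Bigl(\frac{5r}3-\frac{16}{3r}-1\Bigr)\|\beta\|_1\ge r\|\beta\|_1 .$$

Let $p_\tau$ select the $r$ largest values of $\varphi$ on $\Gamma$. Then

$$\varphi\cdot p_\tau\ge\frac{r^2}M\|\beta\|_1\ge2\bar\beta.\tag{7}$$

Combining (4)–(7), we obtain

$$
q\cdot\Bigl(x'_\tau-\frac{\mathbf 1_I}2\Bigr)\le\bar\beta-\frac{\|\rho\|_\infty}2+\Bigl(-\frac r2\bar\alpha+\bar\beta\Bigr)+\Bigl(\frac r2\bar\alpha+\frac{r\|\rho\|_\infty}{2w}-2\bar\beta\Bigr)\le0 .
$$

By (3), $x'_\tau$ is a mistake. □

To reach $2n$, almost every feature must be charged twice. For this purpose, features eliminated by Lemma 5 will be reused to bring further features into the span. The construction works for an arbitrary real initial query. From now on $C=30000$. We have not tried to optimize constants.

**DEFINITION 9.** *A set $R$ of irrelevant features is an $a$-pool if at most $|R|-Ca$ vectors of the record have a support that meets $R$.*

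**LEMMA 10.** *Let $q_1\in\mathbb R^n$, let the similarity be any of the four, and let $R$ be an $a$-pool with $a\ge1$. Let $Q$ be a set of $C$ fresh features, and put $\omega=\min_{f\in Q}|q_1(f)|$. Let $s_0,\dots,s_a$ be further fresh features with $|q_1(s_j)|\le\omega$.*

*Then the adversary can force $a$ mistakes, declaring $Q$ irrelevant and $s_0$ relevant, and leaving $s_1,\dots,s_a$ undeclared. The record gains only $e_{s_0}$, two vectors supported in $R\cup Q$, and binary documents $d_j=e_{s_j}+B_j$ with $B_j\subseteq R\cup Q$, for $1\le j\le a$.*

*Proof.* Put $R'=R\cup Q$. Split $Q$ into $10^4$ triples $(f,g,h)$, each ordered so that

$$|q_1(f)+q_1(g)-q_1(h)|\ge\omega .$$

Any order works if $\omega=0$. Otherwise, if one of the three signs differs from the other two, let $h$ be that feature. If all signs agree, let $h$ have the smallest absolute value.

Let $v$ be the sum of the vectors $\pm(e_f+e_g-e_h)$, with signs chosen so that $v\cdot q_1\ge10^4\omega$. Then $\|v\|^2=3\cdot10^4$ and $|v\cdot\mathbf 1|\le10^4$. Let $b_1$ consist of $R$ and the features $f,h$ of all triples. Let $b_2$ consist of the features $g,h$ of all triples. Add $b_1,b_2$ to the record, and call the resulting span $U_0$. Then $v\perp U_0$. The vector $\mu=(b_1+b_2)/3$ lies in $U_0$, and its components on $R'$ are $1/3$ or $2/3$.

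The adversary will return the relevant documents $x_j=e_{s_0}+e_{s_j}+B_j$. After $j$ of them, it maintains two vectors $z^+,z^-$, supported in $R'$ and orthogonal to $U_0$, such that

$$z^\pm\cdot q_1=\pm2\omega,\qquad z^\pm\cdot\mathbf 1\le2,\qquad z^\pm\cdot B_l=1\ \ (l\le j),\qquad\|z^\pm\|^2\le\frac{1+j/a}{800}.\tag{8}$$

For $j=0$, take $z^\pm=\pm2\omega v/(v\cdot q_1)$, or $z^\pm=0$ if $\omega=0$. Their squared norms are at most $12/10^4<1/800$.

Now let $j<a$. Let $Z$ be the space of vectors supported in $R'$ and orthogonal to $U_0,q_1,\mathbf 1,B_1,\dots,B_j$. Let $\Pi$ be the orthogonal projection onto $Z$. Since $R$ is an $a$-pool,

$$\Delta:=\dim Z\ge Ca+C-4-j\ge28800\,a .$$

Subtracting $\Pi z^\pm$ from $z^\pm$ preserves (8), so we may assume $z^\pm\perp Z$.

Write the current query as $q=\alpha_0q_1+u+\sum_{l=1}^j\alpha_lx_l$ with $u\in U_0$. For one of the two vectors $z\in\{z^+,z^-\}$,

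$$q(s_0)+q(s_{j+1})\le2\omega|\alpha_0|+\sum_{l=1}^j\alpha_l=z\cdot q .$$

Put $\tilde q=q-\lambda\mathbf 1$ in the form (1), and $\tilde q=q$ in the form (2). Let $\nu$ be the norm of the restriction of $\tilde q$ to $R'$. Since $\lambda\ge0$, $z\cdot\mathbf 1\le2$ and $\|z\|\le1/20$,

$$\tilde q(s_0)+\tilde q(s_{j+1})\le z\cdot\tilde q\le\nu/20.\tag{9}$$

Choose a random set $B\subseteq R'$ with independent components and mean $\mu$, and put $\xi=B-\mu$. Each component of $\xi$ on $R'$ has variance $\sigma^2=2/9$ and fourth moment $\frac32\sigma^4$. Consider the four events

$$\tilde q\cdot\xi\le-\frac\nu{20},\qquad|B|\ge\frac23|\mu|,\qquad\max_\pm|z^\pm\cdot\xi|\le1,\qquad\|\Pi\xi\|^2\ge\frac\Delta9.\tag{10}$$

The first is certain if $\nu=0$. Otherwise it has probability greater than $1/40$ by Proposition 7(a), because $\sigma/8>1/20$. By Chebyshev's inequality, the second fails with probability at most $18/|R'|$ and the third with probability at most $1/900$. The variable $\|\Pi\xi\|^2$ has mean $\sigma^2\Delta$ and variance

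$$\frac{\sigma^4}2\sum_f\Pi_{ff}^2+2\sigma^4\sum_{f\ne g}\Pi_{fg}^2\le2\sigma^4\Delta,$$

so the fourth fails with probability at most $8/\Delta$. These three failure probabilities sum to less than $1/40$. Hence some $B$ satisfies all of (10), and we take it as $B_{j+1}$.

By (9) and (10), $\tilde q\cdot x_{j+1}\le\tilde q\cdot\mu$. The settled documents $b_1,b_2$ are rejected. In the form (1), a binary $x$ is accepted exactly when $\tilde q\cdot x\ge1$, and therefore $\tilde q\cdot\mu<2/3$. In the form (2),

$$\tilde q\cdot\mu<\frac{\sqrt{|b_1|}+\sqrt{|b_2|}}3\le\sqrt{\tfrac23|\mu|}\le\|x_{j+1}\| .$$

In both cases $x_{j+1}$ is rejected, which is a mistake.

To restore (8), replace $z^\pm$ by

$$z^\pm+(1-z^\pm\cdot B)\,\frac{\Pi B}{\|\Pi B\|^2}.$$

The added vector lies in $Z$, so the earlier linear conditions still hold, and the inner product with $B$ becomes $1$. Since $\mu\in U_0$, the old vectors satisfy $z^\pm\cdot B=z^\pm\cdot\xi$, and $\Pi B=\Pi\xi$. By orthogonality and (10), each squared norm grows by at most $36/\Delta\le1/(800a)$. This completes the induction.

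Finally, replace $x_1,\dots,x_a$ in the record by $e_{s_0},d_1,\dots,d_a$, whose span contains them. □

## 4. Lower Bounds Beyond $n$

We now prove the main results. All implied constants are absolute, and $k\le n$.

**THEOREM 11.** *There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $k\ge7$,*

$$L_3(n,k,0)\ge n+c\min\{n,\,k\sqrt n\}.$$

*Proof.* Let $w$ be the largest power of $4$ with $64w^2\le n$. Let $G$ be the largest power of $2$ with $G\le\min\{w,(k-4)/3\}$. Then $w>\sqrt n/32$ and $G\ge\frac12\min\{w,k/7\}$. Put $\mathcal B=\{3,\dots,G+2\}$. Divide the features into

- a grid with $2w$ rows and $w$ columns $Y_1,\dots,Y_w$;
- $4G$ cells of $w/2$ features each;
- features $s_{b,0},\dots,s_{b,w}$ for each $b\in\mathcal B$;
- the remaining $n'=n-2w^2-2Gw-G(w+1)\ge58w^2$ features.

All Hadamard matrices below have ones in their first row and first column. Let $g_1,\dots,g_{2w}$ and $h_1,\dots,h_w$ be the rows of such matrices of orders $2w$ and $w$.

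*Stage 1.* Apply Lemma 6 to the grid, with the vectors $g_b\otimes h_t$ for $b\notin\mathcal B$ and $(b,t)\ne(1,1)$. This gives $2w^2-Gw-1$ mistakes. The relevant feature lies in $Y_1$.

Apply Lemma 6 to the union of the cells. Use the tensor products of Hadamard rows of orders $4G$ and $w/2$ whose second factor is not constant. This gives $2Gw-4G$ mistakes. The relevant feature lies in the first cell, and each of these documents contains exactly half of every cell.

For the remaining features we use two known results. There is a Hadamard matrix of order $2(p+1)$ for every odd prime $p$ (Paley, 1933). For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001). Hence any $N$ features can be covered by one Hadamard block, apart from $O(N^{0.525})$ of them. Applying this twice, and using Lemma 6 on both blocks, gives $n'-O(n^{0.28})$ mistakes. Declare the uncovered features irrelevant.

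*Stage 2.* Assign to each $b\in\mathcal B$ two cells $J_b^+,J_b^-$ of its own, different from the first cell. For $l\ge2$, let $E_{b,l}$ be the vector $g_b$ placed on $Y_l$. For each $b$, add to the record two complementary halves of $Y_2\cup\dots\cup Y_w\cup J_b^+\cup J_b^-$. They equal $(\mathbf 1\pm g_2)/2$ on each column and contain half of each of the two cells.

The record is now orthogonal to every $E_{b,l}$ and every $\mathbf 1_{J_b^+}-\mathbf 1_{J_b^-}$. Apply Lemma 8 for each $b\in\mathcal B$ in turn. The documents recorded for $b$ are combinations of $g_1$ and $g_b$ on each column, and they avoid all other cells. So the hypotheses of Lemma 8 remain true for the later values of $b$. This stage gives $G(w-1+w/1024)$ mistakes.

*Stage 3.* Add to the record all $e_{s_{b,l}}$ with $l\ge2$. Add also two disjoint documents, each consisting of $12w^2$ irrelevant features from the last group. For each $b$, apply Lemma 5(a) to the unit vectors $e_{s_{b,2}},\dots,e_{s_{b,w}}$, with $a=w-1$ and $\ell=1$. This gives $G(w-2)$ mistakes.

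At most $4+2G+G\le k$ features have been declared relevant. Adding the counts and substituting for $n'$, the number of mistakes is at least

$$n+G\Bigl(\frac w{1024}-8\Bigr)-O(n^{0.28}).$$

The bounds on $w$ and $G$ complete the proof. □

**THEOREM 12.** *For all $n$, $k$ and $q_1\in\mathbb R^n$,*

$$L_3(n,k,q_1)\ge2n-O\bigl(n^2/k^{3/2}+n^{4/5}\bigr).$$

*Proof.* For a sufficiently small absolute constant $c>0$, put

$$\Lambda=\bigl\lfloor c\min\{n^{1/5},\,k^{3/2}/n\}\bigr\rfloor .$$

If $\Lambda=0$, the assertion is vacuous. Otherwise put

$$a=\Bigl\lfloor\Bigl(\frac n{144\,C\Lambda^2}\Bigr)^{1/3}\Bigr\rfloor,\qquad\ell=3C\Lambda a,\qquad p=12a^2\ell\le\frac n{4\Lambda}.$$

The choice of $c$ ensures that $a\ge\Lambda$ and $a\ge2n/k$.

The adversary always draws fresh features in nonincreasing order of $|q_1(f)|$. In each use of Lemma 10 it draws $Q$ before $s_0,\dots,s_a$, so the condition on $\omega$ holds. It begins by declaring $2p$ features irrelevant and recording them as two disjoint documents $P_1,P_2$ of size $p$.

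The rest of the game is divided into epochs. An epoch starts with $a$ disjoint sets of $Ca$ fresh features, which are declared irrelevant. Each of them is an $a$-pool. The epoch then has $\Lambda$ rounds of the following form.

1. Apply Lemma 10 to each pool. This forces $a^2$ mistakes and records documents $d_1^{(i)},\dots,d_a^{(i)}$ for the $i$-th pool.
2. For each $j$, apply Lemma 5(a) to $d_j^{(1)},\dots,d_j^{(a)}$. This forces $a(a-1)$ mistakes in all.
3. Add to each pool its set $Q$ and those of its features $s_1,\dots,s_a$ that were declared irrelevant. For each one that was declared relevant, add instead a fresh feature and declare it irrelevant.

In a round, each pool gains $C+a$ features, while the number of recorded vectors that meet it grows by at most $a+2$. It therefore remains an $a$-pool. Its size never exceeds $Ca+\Lambda(C+a)\le\ell-1$. The documents in each application of step 2 come from different pools, so they are disjoint from one another and from $P_1,P_2$. Thus all uses of the two lemmas are valid.

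An epoch forces $\Lambda(2a^2-a)$ mistakes and declares $2\Lambda a$ features relevant. It consumes

$$N=Ca^2+\Lambda\bigl(a^2+(C+2)a\bigr)$$

features. Since $a\ge\Lambda$, we have $\Lambda a^2\le N\le\Lambda a^2(1+3C/\Lambda)\le p$.

The adversary plays $\lfloor(n-2p)/N\rfloor$ epochs. It declares at most $(n/N)\cdot2\Lambda a\le2n/a\le k$ features relevant. The number of mistakes is at least

$$\frac{n-3p}N\,\Lambda(2a^2-a)\ge n\,\frac{(1-1/\Lambda)(2-1/\Lambda)}{1+3C/\Lambda}=2n-O(n/\Lambda).\qquad\square$$

**THEOREM 13.** *Let $F\ge4n^2$. For every $i\in\{1,2,3,4\}$, every $k$ and every $q_1\in\mathbb R^n$,*

$$L_i^F(n,k,q_1)\ge2n-O\bigl(n/k+\sqrt n\bigr).$$

*Proof.* We may assume that $k\ge2$ and that $n$ is large. Put $\Lambda=\lfloor\min\{k/2,\sqrt n\}\rfloor$. Let $a\ge1$ be the largest integer with

$$2+Ca+\Lambda(C+a+2)\le n .$$

Draw fresh features in the same order as in Theorem 12. Declare two features irrelevant and record their unit vectors. Start a single $a$-pool of $Ca$ features.

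In each of $\Lambda$ rounds, apply Lemma 10, apply Lemma 5(b) to the resulting documents $d_1,\dots,d_a$, and enlarge the pool as in step 3 above. A round consumes $C+a+2$ features, declares two features relevant and forces $2a-1$ mistakes. At most $2\Lambda\le k$ features become relevant.

The maximality of $a$ gives $\Lambda a\ge n-O(a+\Lambda)$, and $a\le n/\Lambda$. The total is therefore $\Lambda(2a-1)\ge2n-O(n/\Lambda+\Lambda)$. □

## 5. Discussions

### 5.1. Matching Upper Bounds

The upper bounds use a standard projection argument. Let $V$ be the span of the documents received so far. Given an auxiliary weight vector $u$, take its orthogonal projection $q$ onto $V$ as the query. Then $q\cdot x=u\cdot x$ for all $x\in V$.

At most $n$ counterexamples lie outside the current $V$, because each one increases its dimension. We update $u$ only on the other counterexamples, and it remains to count those. Whenever $q=0$, we use a positive threshold and reject everything. At the first step $q_1$ with a large threshold does the same, so the initial query plays no role.

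**PROPOSITION 14.** *For all $n,k,q_1,i$ and $F\ge1$,*

$$L_i^F(n,k,q_1)\le2n-1\qquad\text{and}\qquad L_3(n,k,q_1)\le n+4k\lceil\sqrt n\,\rceil .$$

*Proof.* For the first bound, let $u=\mathbf 1_S$, where $S$ initially contains all features. The document space is finite, so a sufficiently small positive threshold accepts exactly the documents with $q\cdot x>0$. As long as $S$ contains the target, a counterexample in $V$ is irrelevant and meets $S$. Remove its support from $S$. The target stays in $S$, and this happens at most $n-1$ times.

For the second bound, we combine the elimination step of Winnow (Littlestone, 1988) with additive promotions. Put $N=\lceil\sqrt n\,\rceil$. Keep counters $c(f)\in\{0,1/N,\dots,1\}$, initially zero. Let $u(f)=c(f)$ if $c(f)<1$, and $u(f)=N$ if $c(f)=1$. With the threshold $1/\|q\|$, a nonzero $x\in V$ is accepted exactly when $u\cdot x\ge\|x\|$.

If a relevant $x\in V$ is rejected, then none of its counters equals $1$, and $c\cdot x<\sqrt n$. Raise each of its counters by $1/N$. This increases $\|c\|^2$ by at most $2\sqrt n/N+n/N^2\le3$.

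If an irrelevant $x\in V$ is accepted, reset its counters to zero. Either one of them was $1$, or $c\cdot x\ge\|x\|$. In both cases $\|c\|^2$ falls by at least $1$, in the second by the Cauchy–Schwarz inequality.

Every promotion raises the counter of a relevant feature, and these counters are never reset. So there are at most $kN$ promotions, and hence at most $3kN$ resets. □

Together with section 4, this gives the following.

**COROLLARY 15.** *(a) For $k\ge7$ and $n\ge n_0$, $L_3(n,k,0)=n+\Theta(\min\{n,k\sqrt n\})$.*

*(b) If $k/n^{2/3}\to\infty$, then $L_3(n,k,q_1)=(2-o(1))n$, uniformly in $q_1\in\mathbb R^n$.*

*(c) If $k\to\infty$ and $F\ge4n^2$, then $L_i^F(n,k,q_1)=(2-o(1))n$ for all four similarities, uniformly in $q_1\in\mathbb R^n$.*

Some lower limit on $k$ is needed in (a). For $k=1$, the label of a binary document is a linear function, whose restriction to $V$ is determined by the documents received. An algorithm can then be correct on all of $V$ and make at most $n$ mistakes.

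### 5.2. The Other Three Similarities

Winnow starts with all weights equal to $1$ and accepts $x$ when $u\cdot x>\theta=n/2$. It doubles the weights of a wrongly rejected document and sets those of a wrongly accepted document to zero. It makes at most $2k\log_2n+2$ mistakes on our targets over $\{0,1\}^n$ (Littlestone, 1988).

For $q\ne0$, each of $m_1,m_2,m_4$ can express the rule $q\cdot x>\theta$. For $m_1$, use a threshold slightly above $\theta$. For $m_2$, the query $\gamma q$ and the threshold $2\theta/(\gamma\|q\|^2)$ give the rule

$$q\cdot x\ge\theta\Bigl(1+\frac{|x|}{\gamma^2\|q\|^2}\Bigr),$$

which is the required one when $\gamma$ is large. Finally, $m_4=m_2/(2-m_2)$ is an increasing function of $m_2$. The projection argument, applied to Winnow, thus yields

$$L_i(n,k,q_1)\le n+2k\log_2n+2\qquad(i=1,2,4).$$

So neither Theorem 11 nor Theorem 12 extends to these similarities. For $n^{2/3}\ll k\ll n/\log n$, they need at most $(1+o(1))n$ mistakes, while the cosine coefficient needs $(2-o(1))n$.

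Lemma 5(a) shows the cause. In (2) the threshold grows with the length of the document. A weight that is large enough for a long relevant document is far too large for a short irrelevant one. The form (1) has a constant term, which lets the algorithm treat all binary documents on the same scale.

## 6. Conclusions and Open Problems

For the cosine coefficient, the lower bound of $n$ mistakes is not optimal once $k\ge7$ and $n$ is large. The optimal bound from the zero query exceeds it by $\Theta(\min\{n,k\sqrt n\})$. For $k\gg n^{2/3}$ the optimal bound is $(2-o(1))n$ from every real initial query. With polynomially large term weights, all four similarities reach $(2-o(1))n$ whenever $k\to\infty$. The following questions remain.

**PROBLEM 1.** Determine the leading constant of $L_3(n,k,0)/n$ for $k$ between $\sqrt n$ and $n^{2/3}$. In this range we know only that the ratio is bounded away from $1$ and is at most $2$.

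**PROBLEM 2.** Does Theorem 11 hold for $2\le k\le6$, and for every real initial query? Its proof uses exact orthogonality, which a nonzero initial query can destroy.

**PROBLEM 3.** How small can $F$ be in Theorem 13? By section 5.2, $F=1$ is not enough for $m_1$, $m_2$ and $m_4$.
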